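\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Mean Field Problems With Nonidentical Unstable Zeros: The Exponential Price of Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a centralized controller can gain over selfish control when $n$ decoupled, nonidentical scalar agents are penalized for deviating from their average. No diagonal dominance is imposed. The agents have uniformly bounded factors, uniformly invertible outer parts, and boundedly many unstable zeros, kept away from the unit circle. If the bound on the diagonal of the Youla parameter admits the selfish controllers and is subexponential in $n$, selfish control is asymptotically optimal in $\Ht$, and also in $\Hi$ unless the worst agents are outliers. The main result describes the exponential scale. For agents drawn independently from a two-sided bounded density on a product set of parameters that includes the actuation zeros, we find the limit of the optimal $\Hi$ cost at gain $e^{tn}$, for all but countably many $t>0$. It is the selfish cost of the same population with some zeros erased, and a constrained Green energy problem says which. We also find the $\Ht$ limit when each agent has a single real random zero, or only nonreal ones.
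\end{abstract}

\section{Introduction}
A basic question in networked control is how much performance communication can buy. Mean Field (MF) social optimization studies it for large populations coupled through their average, usually with stochastic state-space models~\cite{HCM}. Voulgaris and Elia~\cite{VE} posed an input-output version, in which $n$ decoupled agents minimize a norm of the map from disturbances to deviations from the average. For identical agents they showed that selfish control, where each agent solves its own problem and ignores the rest, is socially optimal under several standard criteria.

For nonidentical agents, asymptotic optimality of selfish control is known under restrictions on the Youla parameter $Q$. It was first obtained with a uniform bound on the collective map (see the account in~\cite{KWVEH}). Khatana, Wang, Voulgaris, Elia and Hovakimyan~\cite{KWVEH} bound only the diagonal of $Q$ and require $\alpha$-column diagonal dominance with $\alpha=o(\sqrt n)$. Their proof shows that such a controller can hardly move the average in response to one agent. But moving the average is how agents would cooperate: one that cannot reject a disturbance asks the others to follow it. This leaves open whether cooperation helps when it is allowed, by how much, and at what effort.

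In this article, we answer these questions for scalar agents with boundedly many unstable zeros, kept away from the unit circle (Assumption~\ref{as:1}). The only constraint is $\|Q_{jj}\|\le\Gamma$, with $\Gamma$ large enough to admit the selfish controllers.
\begin{itemize}
\item Cooperation lowers the squared $\Ht$ cost per agent by $O(\log(n\Gamma)/n)$. In $\Hi$ it can discount only the $O(\log(n\Gamma))$ worst agents (Theorem~\ref{th:sub}). Helping a positive fraction of the population thus takes exponential gain.
\item Let the agents be sampled from a density on a product set, with their actuation zeros among the random parameters (Assumption~\ref{as:2}), and let $\Gamma=e^{tn}$. For all but countably many $t$, the optimal $\Hi$ cost converges to the worst selfish cost after every such zero outside a set $\Lambda_t$ is erased (Theorem~\ref{th:inf}, the main result). The set depends only on $t$ and the distribution of the zeros. It is empty beyond an explicit exponent $t_c$.
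\item The same construction bounds the $\Ht$ cost. It gives the exact limit for a single real zero per agent, or for any number of nonreal ones (Theorem~\ref{th:two}). The 2-block problems with weight $e^{-tn}$ on $Q$ behave in the same way (Theorem~\ref{th:block}).
\end{itemize}
For example, take first-order all-pass actuators with zeros uniform on $[-\rho,\rho]$ and measured output disturbances. At gain $b^n$ with $1<b<e/\rho$, no controller does asymptotically better in $\Hi$ than doing nothing. For $b>e/\rho$ the optimal cost tends to zero.

Several of our tools have a history. Exponential lower bounds on control energy caused by clustered eigenvalues appear in~\cite{PZB,Ol}, and Theorem~\ref{th:sub} uses a similar low-rank approximation. Energy problems with an upper constraint were introduced by Rakhmanov~\cite{Ra} and developed by Dragnev and Saff~\cite{DS}. Kuijlaars~\cite{Ku} used them to tell which eigenvalues the Lanczos method finds. The version closest to ours is that of Beckermann and Gryson~\cite{BG} for rational functions on discrete sets. Lemma~\ref{le:lev} is a standard discrete Coulomb gas argument, as in~\cite{Jo}. Our contribution is to connect these objects to the social cost, through a controller construction and a matching lower bound. The $\Hi$ lower bound needs more than potential theory: it finds an agent all of whose surviving zeros lie in tight clusters of other agents' zeros.

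\subsection{Notations And Definitions}
Transfer functions are written in the delay variable $\lambda$. Stable systems belong to $\Hi$ of the unit disk $\mathbb D$, and unstable zeros lie in $\mathbb D$. We write $\|M\|=\|M\|_\infty$ and $\|M\|_2$ for the $\Hi$ and $\Ht$ norms, $M_{\cdot j}$ for the $j$th column, and $\T=I-\frac1n\one\one^\top$. On constant vectors, $\|\cdot\|$ is the Euclidean norm. Let
\[
\beta_a(\lambda)=\frac{\lambda-a}{1-\bar a\lambda},\qquad B_A=\prod_{a\in A}\beta_a .
\]
For a finite Blaschke product $B$, put $\cK_B=\Ht\ominus B\Ht$. The orthogonal projection onto a subspace $\cF$ of $L_2$ of the circle is $P_\cF$. The letter $c$ denotes positive constants, independent of $n$, $Q$ and the agent index, that may change from line to line.

\begin{definition}
The Green function of $\mathbb D$ is $g(a,b)=-\log|\beta_a(b)|$. The Green potential of a measure $\nu$ is $g^\nu(a)=\int g(a,b)\,d\nu(b)$.
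\end{definition}

\section{Problem Setup}
We use the model of~\cite{KWVEH}. Agent $i$ has a scalar disturbance $w_i$, control $u_i$, measurement and regulated output $z_i$. Under a stabilizing linear time-invariant controller, possibly centralized, the map $w\mapsto z$ is $H-UQV$. Here $H,U,V$ are stable and diagonal, with entries $H_i,U_i,V_i$, and $Q$ is an arbitrary stable matrix. The deviations from the average are given by
\[
\Psi=\T(H-UQV).
\]
Leaving the off-diagonal entries of $Q$ free, we study
\begin{align*}
\psi_\infty(\Gamma)&=\inf\{\|\Psi\|:\ \|Q_{jj}\|\le\Gamma\ \ \forall j\},\\
\psi_2(\Gamma)&=\inf\{n^{-1/2}\|\Psi\|_2:\ \|Q_{jj}\|\le\Gamma\ \ \forall j\}.
\end{align*}
The data have real coefficients. We may allow complex coefficients in $Q$, since taking their real parts increases none of these norms. The selfish costs are
\[
\mu_{p,j}=\inf_{q\in\Hi}\|H_j-U_jqV_j\|_p,\qquad p\in\{2,\infty\}.
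\]

\begin{assumption}\label{as:1}
There are $m$, $\rho\in(0,1)$ and $\gamma\ge1$ such that, for all $i$, $U_i=B_iU_i^o$ and $V_i=C_iV_i^o$, where $B_i,C_i$ are Blaschke products of degree at most $m$ with zeros in $|\lambda|\le\rho$, and $H_i$, $(U_i^o)^{\pm1}$, $(V_i^o)^{\pm1}$ are stable with norm at most $\gamma$.
\end{assumption}

We call the zeros of $B_i$ actuation zeros. A factor shared by all the $U_i$, such as a common delay, commutes with $Q$ and can be moved into the $V_i$. We write $B,C,U^o,V^o$ for the corresponding diagonal matrices.

We recall three facts about a single agent. The space
\[
\cF_j=\bar C_j\cK_{B_jC_j}=\overline{\lambda\cK_{C_j}}\oplus\cK_{B_j}
\]
is finite dimensional and orthogonal to $B_j\Ht$. First, $\mu_{2,j}=\|P_{\cF_j}(H_j\bar C_j)\|_2$, and by the Nehari--Sarason theorem~\cite{Sa}, $\mu_{\infty,j}$ is the norm of $v\mapsto P_{\cF_j}(H_j\bar C_jv)$ on $\Ht$. Second, the Fourier coefficients of $f\in\cF_j$ satisfy
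\begin{equation}\label{eq:decay}
|\hat f(l)|\le c\,r^{|l|}\|f\|_2,\qquad r=(1+\rho)/2.
\end{equation}
Indeed, an element of $\cK_{B_j}$ or $\cK_{C_j}$ is a polynomial of degree less than $m$ divided by at most $m$ factors $1-\bar a\lambda$, so Cauchy's estimate on $|\lambda|=1/r$ applies. Third,
\begin{equation}\label{eq:att}
\min_q\|H_j-B_jqC_j\|_p\ \text{ is attained with }\|q\|\le c.
\end{equation}
For $p=\infty$ this is weak-$*$ compactness. For $p=2$ the optimal error lies in $C_j\cF_j$ and is bounded by~\eqref{eq:decay}. All three facts remain true if $B_j$ is replaced by a divisor. By~\eqref{eq:att}, the selfish controllers are feasible for $\Gamma\ge\Gamma_0$, where $\Gamma_0\ge1$ depends only on $m,\rho,\gamma$.

The following lemma shows that all cooperation passes through one scalar system $s_j$ for each disturbance.

\begin{lemma}\label{le:red}
Let Assumption~\ref{as:1} hold.

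(i) For every stable $Q$ there are stable $Y=[Y_{ij}]$ and $s_1,\dots,s_n$ with
\begin{equation}\label{eq:int}
Y_{ij}-s_j\in B_i\Hi\quad\text{for all }i,j,
\end{equation}
such that
\begin{align}
\Delta:=H-YC&=\Psi+\tfrac1n\one\one^\top H,\label{eq:delta}\\
\|\Delta_{\cdot j}\|_2^2&\le\|\Psi_{\cdot j}\|_2^2+\gamma^2/n,\label{eq:col}\\
\|s_j\|_p&\le\gamma^2\|Q_{jj}\|_p+\gamma+\|\Psi_{jj}\|_p.\label{eq:s}
\end{align}

(ii) Given stable $Y$ and $s_j$ satisfying~\eqref{eq:int}, there is a stable $Q$ with $\Psi=\T(H-YC)$ and $\|Q\|\le\gamma^2(\|Y\|+n\max_j\|s_j\|)$.
\end{lemma}
\begin{proof}
(i) Put $X=U^oQV^o$, $Y=\T BX$ and $s_j=-\frac1n\sum_iB_iX_{ij}$. Then $Y_{ij}=B_iX_{ij}+s_j$ and $\Psi=\T H-YC$, which give~\eqref{eq:int} and~\eqref{eq:delta}. Since $\one^\top\Psi=0$, we get~\eqref{eq:col}. Finally, $s_j=Y_{jj}-B_jX_{jj}$ and $Y_{jj}C_j=(1-\frac1n)H_j-\Psi_{jj}$.

(ii) Put $X_{ij}=(Y_{ij}-s_j)/B_i$ and $Q=(U^o)^{-1}X(V^o)^{-1}$, and use $\T\one=0$.
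\end{proof}

In lower bounds for $\psi_\infty$ we may assume $\|\Psi\|\le\gamma$, since $Q=0$ achieves this. For $\psi_2$ we may assume $\|\Psi_{\cdot j}\|_2\le\gamma$ for every $j$, since any column of $Q$ can be replaced by zero. Let $\mu_{(k)}$ be the $k$th largest of $\mu_{\infty,1},\dots,\mu_{\infty,n}$, with $\mu_{(k)}=0$ for $k>n$.

\begin{theorem}\label{th:sub}
Let Assumption~\ref{as:1} hold, $n\ge2$ and $\Gamma\ge\Gamma_0$. There is a positive integer $k\le c\log(n\Gamma)$ such that
\begin{gather*}
\mu_{(k)}-c/n\le\psi_\infty(\Gamma)\le\mu_{(1)},\\
0\le\frac1n\sum_{j=1}^n\mu_{2,j}^2-\psi_2(\Gamma)^2\le\frac{ck}{n},
\end{gather*}
where $c$ depends only on $m,\rho,\gamma$.
\end{theorem}
\begin{proof}
Selfish control gives the upper bounds on $\psi_\infty$ and $\psi_2$. Let $\cL$ be the trigonometric polynomials of degree less than $d$, and put $k=2d>\dim\cL$. By~\eqref{eq:decay} we can choose $d\le c\log(n\Gamma)$ so that
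\begin{equation}\label{eq:low}
\|(I-P_\cL)P_{\cF_i}\|\le(n^2\Gamma)^{-1}\quad\text{for all }i.
\end{equation}

For $\Hi$, assume $\mu_{(k)}>0$. For each of the $k$ worst agents choose unit vectors $v_j\in\Ht$ and $f_j\in\cF_j$ with $\langle H_j\bar C_jv_j,f_j\rangle=\mu_{\infty,j}$. Choose a unit vector $x$, supported on these agents, with $F:=\sum_jx_jf_j\perp\cL$. By~\eqref{eq:low}, $\|F\|_2\le\sqrt k/(n^2\Gamma)$. The vectors $v=(x_j\bar C_jv_j)_j$ and $f=(x_jf_j)_j$ have unit norm in $L_2$. By~\eqref{eq:int}, $\langle Y_{ij}v_j,f_i\rangle=\langle s_jv_j,f_i\rangle$. Hence~\eqref{eq:delta} gives
\begin{align*}
\langle\Psi v,f\rangle={}&\sum_j|x_j|^2\mu_{\infty,j}\\
&-\Big\langle\sum_jx_j\big(s_j+\tfrac1nH_j\bar C_j\big)v_j,\,F\Big\rangle .
\end{align*}
By~\eqref{eq:s}, $\|s_j\|\le c\Gamma$, so the last term has modulus at most $ck/n^2\le c/n$.

For $\Ht$, let $Rs=(P_{\cF_i}s)_i\in\bigoplus_i\cF_i$. Let $y_j$ have $P_{\cF_j}(H_j\bar C_j)$ in position $j$ and zeros elsewhere. Projecting the $i$th entry of $\Delta_{\cdot j}\bar C_j$ onto $\cF_i$ gives $\|\Delta_{\cdot j}\|_2\ge\|y_j-Rs_j\|_2$. By~\eqref{eq:s} and~\eqref{eq:low}, $Rs_j$ is within $c/n$ of $R\cL$. With $\Pi$ the projection onto $R\cL$, \eqref{eq:col} yields
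\[
\|\Psi_{\cdot j}\|_2^2\ge\mu_{2,j}^2-\|\Pi y_j\|_2^2-c/n .
\]
The $y_j$ are orthogonal and have norm at most $\gamma$, so $\sum_j\|\Pi y_j\|_2^2\le\gamma^2k$.
\end{proof}

\begin{remark}
Let $\Gamma\ge\Gamma_0$ and $\log\Gamma=o(n)$. Then selfish control is asymptotically $\Ht$ optimal. It is asymptotically $\Hi$ optimal if, for each $\delta>0$, a nonvanishing fraction of agents have $\mu_{\infty,j}>\sup_i\mu_{\infty,i}-\delta$. Adding a dominance constraint, with any $\alpha$, changes neither conclusion. Outliers do have to be excluded. If $H=V=I$, $U_1=\lambda$ and $U_i=1$ for $i>1$, everyone can copy agent~1, and $\Psi=0$ is feasible although $\mu_{(1)}=1$. Theorem~\ref{th:sub} does not contain the results of~\cite{KWVEH}, which need only bounded factors and allow $\Gamma<\Gamma_0$.
\end{remark}

\section{Exponential Gain}
We now take $\Gamma=e^{tn}$ with $t>0$. For a limit to exist, the population needs a statistical description.

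\begin{assumption}\label{as:2}
Let $Z_1,\dots,Z_\ell$ be disjoint compact subsets of $\{|\lambda|\le\rho\}$. Each is either a nondegenerate real interval, equipped with length, or the closure of a nonempty open set, lying in $\{\operatorname{Im}\lambda>0\}$ and equipped with area. Let $\Omega$ be a compact metric space with a probability measure of full support. The factors in Assumption~\ref{as:1} are continuous functions, in $\Hi$ norm, of a type
\[
\tau=(a^{(1)},\dots,a^{(\ell)},\omega)\in\Theta=Z_1\times\dots\times Z_\ell\times\Omega .
\]
The actuation zeros are simple and form the set $A(\tau)=\bigcup_k\{a^{(k)},\bar a^{(k)}\}$. The types $\tau_1,\tau_2,\dots$ are independent, with a common density on $\Theta$ that is bounded above and away from zero.
\end{assumption}

Let $\cZ_n=\bigcup_{i\le n}A(\tau_i)$. Almost surely this union is disjoint. The mean distribution of zeros is $\sigma(\cdot)=\E|A(\tau)\cap\cdot\,|$, and its support is $Z=\bigcup_k(Z_k\cup\bar Z_k)$, where the bar denotes conjugation. A disk of radius $r$ has $\sigma$-measure at most $cr$, so
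\begin{equation}\label{eq:mom}
\sup_{a\in\mathbb D}\int g(a,b)^6\,d\sigma(b)<\infty .
\end{equation}
The zeros of one agent are uniformly separated. Hence a Lagrange polynomial with nodes in $A(\tau)$ has norm at most $c$ times its largest modulus at the nodes.

For $\Lambda\subset Z$, the selfish cost with the zeros outside $\Lambda$ erased is
\[
\mu_p(\tau,\Lambda)=\min_{q\in\Hi}\|H_\tau-B_{A(\tau)\cap\Lambda}\,q\,C_\tau\|_p .
\]
It is nondecreasing in $\Lambda$. It is continuous in $\tau$ when $\Lambda=Z_I:=\bigcup_{k\in I}(Z_k\cup\bar Z_k)$ for an index set $I$, because it is then the distance from a continuously varying symbol to a fixed subspace.

\begin{definition}
Let $\nu_t=\theta_t\sigma$ minimize
\begin{equation}\label{eq:energy}
\cE_t(\nu)=\iint g\,d\nu\,d\nu-2t\,\nu(Z),\qquad 0\le\nu\le\sigma .
\end{equation}
Put $g_t=g^{\nu_t}$ and $t_c=\max_Zg^\sigma$. The \emph{surviving set} is
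\[
\Lambda_t=\{a\in Z:\ g_t(a)=t\}.
\]
\end{definition}

\begin{lemma}\label{le:eq}
Under Assumption~\ref{as:2}, the minimizer exists, is unique and is invariant under conjugation. Moreover:
\begin{enumerate}
\item[(i)] $g_t$ is continuous, $g_t\le t$, and $\supp(\sigma-\nu_t)\subset\Lambda_t$;
\item[(ii)] $\Lambda_{t'}\subset\supp(\sigma-\nu_t)$ for $t'>t$;
\item[(iii)] $\nu_t(\Lambda_t\setminus\mathbb R)=0$;
\item[(iv)] $\int f\,d\nu_t$ is continuous in $t$ for bounded Borel $f$;
\item[(v)] $\nu_t\ne0$, and $\Lambda_t=\emptyset$ if and only if $t>t_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The densities $0\le\theta\le1$ form a weakly compact subset of $L_2(\sigma)$. By~\eqref{eq:mom} the kernel $g$ is Hilbert--Schmidt, so $\cE_t$ is weakly continuous on this set, jointly with $t$. It is strictly convex because the Green kernel is strictly positive definite~\cite[Sec.~II.5]{ST}. This gives existence, uniqueness, symmetry and (iv).

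By~\eqref{eq:mom} and uniform integrability, $g_t$ is continuous on the closed disk. It vanishes on the circle. The optimality conditions are $g_t\le t$ on $\supp\nu_t$ and $g_t\ge t$ on $F:=\supp(\sigma-\nu_t)$. Since $g_t$ is harmonic off $\supp\nu_t$, the maximum principle gives (i).

For (ii), let $a\in Z\setminus F$ and let $O$ be its component in $\mathbb D\setminus F$. On $O$ we have $\nu_t=\sigma$. Suppose $O$ were relatively compact in $\mathbb D$. The superharmonic function $g_t\le t$ would equal $t$ on $\partial O$, hence on $O$. Then $\sigma(O)=\nu_t(O)=0$, contradicting $a\in Z$. So $O$ contains the annulus $\rho<|\lambda|<1$. The function $(t'-g_{t'})-(t-g_t)$ is superharmonic on $O$, because $\nu_t\ge\nu_{t'}$ there. It is nonnegative on $F$ and positive on the circle, hence positive at $a$. Thus $g_{t'}(a)<t'$.

Off the real axis, $-\nabla^2g_t=2\pi\nu_t$ has bounded density, so $g_t\in W^{2,2}_{\rm loc}$ there. The gradient of a Sobolev function vanishes almost everywhere on each level set~\cite[Lemma~7.7]{GT}. Applying this twice gives (iii).

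Finally, $\nu_t=0$ would contradict (i). If $t>t_c$, then $g_t\le g^\sigma<t$ on $Z$. If $\Lambda_t=\emptyset$, then (i) gives $\nu_t=\sigma$ and $t_c<t$.
\end{proof}

We fix a version of $\theta_t$ that equals $1$ off $\Lambda_t$. Form $S_n\subset\cZ_n$ by keeping each zero $a$ independently with probability $\theta_t(a)$.

\begin{lemma}\label{le:thin}
Under Assumption~\ref{as:2}, almost surely
\[
\max_{a\in\cZ_n}\Big|\frac1n\sum_{b\in S_n\setminus\{a\}}g(a,b)-g_t(a)\Big|\to0 .
\]
\end{lemma}
\begin{proof}
Condition on the type of the agent that owns $a$. Its other zeros contribute $O(1)$ to the sum. The other $n-1$ agents contribute independent terms with mean $g_t(a)$ and, by~\eqref{eq:mom}, bounded sixth moments. A deviation of size $\delta$ therefore has probability $O(n^{-3})$. Sum over the at most $mn$ zeros and apply Borel--Cantelli.
\end{proof}

By~\eqref{eq:int}, $s_j$ helps agent $j$ only if it is appreciable at a zero of that agent and small at the zeros of the others. We next measure how far this is possible. For $\epsilon>0$ and finite $S\subset Z$, put
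\begin{align*}
\|f\|_S^2&=\epsilon\|f\|_2^2+\sum_{a\in S}(1-|a|^2)|f(a)|^2,\\
\kappa_S(a)&=\sup\{(1-|a|^2)|f(a)|^2:\ f\in\Ht,\ \|f\|_S\le1\}.
\end{align*}
The function $\kappa_S$ decreases as $S$ or $\epsilon$ grows. For $S'\subset S$ with $\sum_{b\in S'}\kappa_S(b)<1$, the definitions give
\begin{equation}\label{eq:del}
\kappa_{S\setminus S'}\le\frac{\kappa_S}{1-\sum_{b\in S'}\kappa_S(b)} .
\end{equation}
Let $Ef=(\sqrt{1-|a|^2}f(a))_{a\in\cZ_n}$ and $G=EE^*$, so that
\[
G_{ab}=\frac{\sqrt{(1-|a|^2)(1-|b|^2)}}{1-a\bar b}.
\]
Put $K=G(G+\epsilon I)^{-1}$. Least squares gives, for $a\in\cZ_n$,
\begin{equation}\label{eq:ridge}
\begin{gathered}
\kappa_{\cZ_n}(a)=K_{aa}\le1,\\
\min_{s\in\Ht}\big(\|y-Es\|^2+\epsilon\|s\|_2^2\big)=y^*(I-K)y .
\end{gathered}
\end{equation}
Unless stated otherwise, $\epsilon=e^{-2tn}$.

\begin{lemma}\label{le:lev}
Under Assumption~\ref{as:2}, for each bounded Borel $f$, almost surely
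\[
\frac1n\sum_{a\in\cZ_n}K_{aa}f(a)\to\int f\,d\nu_t .
\]
\end{lemma}
\begin{proof}
Draw $S\subset\cZ_n$ with probability proportional to the principal minor $\det(G_S/\epsilon)$. These minors sum to $\det(I+G/\epsilon)$, so by Cramer's rule $a\in S$ with probability $K_{aa}$. By Cauchy's determinant formula, $\det(G_S/\epsilon)=e^{-n^2\cE^n(S)}$, where
\[
\cE^n(S)=\frac1{n^2}\sum_{a,b\in S,\ a\ne b}g(a,b)-\frac{2t|S|}{n}.
\]
Let $\nu_S=\frac1n\sum_{a\in S}\delta_a$. Almost surely $\nu_{\cZ_n}\to\sigma$ and $\nu_{S_n}\to\nu_t$ weakly, and then Lemma~\ref{le:thin} gives $\cE^n(S_n)\to\cE_t(\nu_t)$. Fix such a realization.

If $\nu_S\to\nu$ along a sequence of subsets, then $\nu\le\sigma$. Replacing $g$ by $\min(g,M)$ and letting $M\to\infty$ shows that $\liminf\cE^n(S)\ge\cE_t(\nu)$. Fix a weak neighborhood of $\nu_t$. By compactness and uniqueness there is $\delta>0$ such that, for large $n$, every $S$ with $\nu_S$ outside this neighborhood has $\cE^n(S)\ge\cE^n(S_n)+\delta$. These sets have total probability at most $2^{mn}e^{-\delta n^2}$. Taking the mean of $\int f\,d\nu_S$ proves the claim for continuous $f$. The general case follows by approximation in $L_1(\sigma)$, using $K_{aa}\le1$ and the law of large numbers.
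\end{proof}

\subsection{$\Hi$ Case}
We first construct a controller that erases the zeros outside $\Lambda_t$. The construction serves both norms.

\begin{lemma}\label{le:con}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $p\in\{2,\infty\}$, $0<\eta<t$ and $\Lambda^\eta=\{a\in Z:g_t(a)\ge t-\eta\}$. Almost surely, for large $n$ there is $Q$ with $\|Q\|\le e^{(t-\eta/2)n}$ and
\[
\|\Psi-\T\diag(\phi_j)\|\to0,\quad\text{where }\|\phi_j\|_p=\mu_p(\tau_j,\Lambda^\eta).
\]
\end{lemma}
\begin{proof}
Every $a\in\cZ_n\setminus\Lambda^\eta$ belongs to $S_n$. Put
\[
L_a=B_{S_n\setminus\{a\}}/B_{S_n\setminus\{a\}}(a).
\]
Then $L_a(a)=1$, $L_a$ vanishes on the rest of $S_n$, and $\|L_a\|\le e^{(t-\eta+o(1))n}$ by Lemma~\ref{le:thin}. If $b\in\cZ_n\setminus S_n$, then $g_t(b)=t$. Uniform continuity of $g_t$ keeps $b$ away from $a$, so $g(a,b)=O(1)$. Lemma~\ref{le:thin} now gives
\begin{equation}\label{eq:small}
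|L_a(b)|\le e^{-(\eta-o(1))n},\qquad b\in\cZ_n\setminus\{a\},
\end{equation}
uniformly in $a$ and $b$.

By~\eqref{eq:att}, there is $h_j$ vanishing on $A(\tau_j)\cap\Lambda^\eta$, with $\|h_j\|\le c$, such that $\phi_j=H_j-h_jC_j$ has the stated norm. Set
\[
s_j=\sum_{a\in A(\tau_j)\setminus\Lambda^\eta}h_j(a)L_a .
\]
By~\eqref{eq:small}, $s_j-\delta_{ij}h_j$ is exponentially small on $A(\tau_i)$, uniformly in $i$ and $j$. Its Lagrange polynomial $r_{ij}$ on these nodes is therefore exponentially small in norm. The matrix $Y_{ij}=\delta_{ij}h_j+r_{ij}$ satisfies~\eqref{eq:int}, and Lemma~\ref{le:red}(ii) supplies $Q$.
\end{proof}

The lower bounds will use only the conditions
\begin{equation}\label{eq:R}
\|Q_{jj}\|_2\le\gamma e^{tn},\quad\|\Psi_{\cdot j}\|_2\le\gamma\quad\text{for all }j,
\end{equation}
which we may assume in both problems. The next lemma says that a zero with small $K_{aa}$ cannot be erased.

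\begin{lemma}\label{le:rig}
Let Assumptions~\ref{as:1} and~\ref{as:2} and~\eqref{eq:R} hold. For every $j$, every $\Lambda\subset Z$ and $p\in\{2,\infty\}$,
\[
\|\Psi_{jj}\|_p\ge\mu_p(\tau_j,\Lambda)-\frac\gamma n-c\sum_{a\in A(\tau_j)\cap\Lambda}\sqrt{K_{aa}} .
\]
\end{lemma}
\begin{proof}
For $a\in A(\tau_i)$ we have $s_j(a)=Y_{ij}(a)$, so $(1-|a|^2)|s_j(a)|^2\le\|Y_{ij}\|_2^2$. Also $\|Y_{\cdot j}\|_2\le2\gamma$, because $YC=\T H-\Psi$. Together with~\eqref{eq:s}, this gives $\|s_j\|_{\cZ_n}\le c$. Hence $|Y_{jj}(a)|=|s_j(a)|\le c\sqrt{K_{aa}}$ on $A(\tau_j)$. Let $r$ be the Lagrange polynomial of $Y_{jj}$ on $A(\tau_j)\cap\Lambda$. Then $Y_{jj}-r$ vanishes on that set, so $\|\Delta_{jj}\|_p\ge\mu_p(\tau_j,\Lambda)-\|r\|$. Now use~\eqref{eq:delta}.
\end{proof}

We need an agent of nearly worst type for which $K_{aa}$ is small at \emph{all} surviving zeros. Lemma~\ref{le:lev} does not provide one, since on the real axis $\theta_t$ can lie strictly between $0$ and $1$ on $\Lambda_t$. We will find this agent in random clusters, using a covering bound that does not depend on the dimension.

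\begin{lemma}\label{le:cov}
Let $v:\mathbb C\to\mathbb C^N$ be a polynomial of degree $D\ge1$, and let $R,\delta>0$. The set $\{\lambda:\|v(\lambda)\|\le R\}$ can be partitioned into at most $D(1+R/\delta)^2$ Borel sets whose images under $v$ have diameter at most $4\delta$.
\end{lemma}
\begin{proof}
Lelong's monotonicity theorem~\cite[Sec.~15]{Ch} states that, for each $y\in\mathbb C^N$, the area ratio
\[
\frac1{\pi r^2}\int_{\|v(\lambda)-y\|<r}\|v'(\lambda)\|^2\,d\mathrm{Area}(\lambda)
\]
is nondecreasing in $r$, and is at least $1$ if $y\in v(\mathbb C)$. The leading term of $v$ shows that the ratio tends to $D$ as $r\to\infty$. Take a maximal $2\delta$-separated set of points of $v(\mathbb C)$ of norm at most $R$. The open $\delta$-balls about these points are disjoint, and each contains area at least $\pi\delta^2$ of the curve. Together they contain area at most $\pi D(R+\delta)^2$. The $2\delta$-balls about the same points cover the image of our set.
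\end{proof}

\begin{lemma}\label{le:clu}
Let Assumption~\ref{as:2} hold, $t'>t$ and $\delta>0$. Let $N=N_1\times\dots\times N_\ell\times N_\Omega$ be nonempty and open in $\Theta$. Let $I$ be a set of indices with $(\sigma-\nu_{t'})(N_k)>0$ for $k\in I$. With probability tending to one, some agent $j\le n$ has $\tau_j\in N$ and $K_{aa}\le\delta$ for all $a\in A(\tau_j)\cap Z_I$.
\end{lemma}
\begin{proof}
Split the agents into three batches at $n_1=\lceil tn/t'\rceil$ and $n_2=\lfloor(n+n_1)/2\rfloor$. Each batch has size of order $n$. Decreasing $\epsilon$ only increases $K_{aa}$, so we may use $\epsilon=e^{-2t'n_1}$. Write $\kappa_1,\kappa_2$ for $\kappa_{\cZ_{n_1}},\kappa_{\cZ_{n_2}}$. Both are invariant under conjugation. In the first two steps, fix $k\in I$ and let $d=(\sigma-\nu_{t'})(N_k)\in(0,1]$.

\emph{Step 1: $\kappa_1$ is bounded on a set of positive measure.} Call an agent of the first batch good if its $k$th zero $a$ lies in $N_k$ and
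\[
\sum_{b\in\{a,\bar a\}}\kappa_1(b)\le1-d/3 .
\]
The sum has one term if $a$ is real. Apply Lemma~\ref{le:lev} with $(n_1,t')$ in place of $(n,t)$. If $Z_k$ is real, it gives
\[
\frac1{n_1}\sum_{a\in\cZ_{n_1}\cap N_k}(1-\kappa_1(a))\to d,
\]
and agents that are not good contribute at most $d/3$. If $Z_k$ is not real, then by Lemma~\ref{le:eq}(i) and (iii), $N_k\cap\Lambda_{t'}$ has $\sigma$-measure $d$ and $\nu_{t'}$-measure zero. So the average of $\kappa_1$ over the zeros in this set tends to zero. In both cases the fraction of good agents is at least $d/2$, with probability tending to one.

Let $W=\{a\in N_k:\kappa_1(a)\le3/d\}$. Define $W'$ in the same way after deleting the $k$th zero of agent~1 and its conjugate. Then $W'\subset W$, and $W'$ does not depend on the deleted zero. By~\eqref{eq:del}, that zero lies in $W'$ if agent~1 is good. Its conditional law, given all other coordinates of all types, is at most $c\sigma$. Thus for $\eta>0$,
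\[
\Pr\{\sigma(W)<\eta,\ \text{agent 1 is good}\}\le c\eta .
\]
The event $\sigma(W)<\eta$ is symmetric in the first batch. The left side therefore equals the mean of its indicator times the fraction of good agents. It follows that
\begin{equation}\label{eq:W}
\limsup_{n\to\infty}\Pr\{\sigma(W)<\eta\}\le2c\eta/d .
\end{equation}

\emph{Step 2: $\kappa_2$ is small on a set of positive measure.} Condition on a first batch with $\sigma(W)\ge\eta$. If $\|f\|_{\cZ_{n_1}}\le1$, then $\|f\|_2\le e^{t'n_1}$. So for some $D=O(n)$, the Taylor polynomial $f_D$ of degree $D$ of any such $f$ is within $1/n$ of $f$ on $Z$. For large $n$ it satisfies $\|f_D\|_{\cZ_{n_1}}\le2$. Let the components of $v$ be an orthonormal basis, in this norm, of the polynomials of degree at most $D$. Then
\begin{equation}\label{eq:lip}
|f(a)-f(b)|\le2\|v(a)-v(b)\|+2/n,\qquad a,b\in Z .
\end{equation}
On $W$ we have $\|v(a)\|^2\le3/(d(1-\rho^2))$.

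Fix $\delta_1>0$ and an integer $L$. By Lemma~\ref{le:cov}, $W$ splits into at most $Mn$ cells whose images under $v$ have diameter at most $\delta_1$. Here $M$ depends neither on $n$ nor on the batch. Since $\sigma$ has no atoms, we may also arrange, by increasing $M$, that each cell has measure at most $1/n$. The cells of measure at least $\eta/(2Mn)$ have total measure at least $\eta/2$. Each of them receives at least $L$ zeros from the second batch with probability at least some $p_0>0$, for all large $n$.

Let $W_k$ be the union of the cells that receive at least $L$ zeros. Then $\E\sigma(W_k)\ge p_0\eta/2$. Changing one agent of the second batch changes $\sigma(W_k)$ by at most $2/n$. By the bounded differences inequality, $\sigma(W_k)\ge p_0\eta/4$ with probability tending to one, uniformly over such first batches.

If $\|f\|_{\cZ_{n_2}}\le1$, each cell of $W_k$ contains a zero $b$ with $|f(b)|^2\le1/(L(1-\rho^2))$. By~\eqref{eq:lip}, for small $\delta_1$ and large $L$ and $n$, we get $\kappa_2\le\delta$ on $W_k$.

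\emph{Step 3: an agent falls in all these sets.} Condition on the first two batches, and suppose Steps 1 and 2 succeeded for every $k\in I$. The density of types is bounded below. So each agent of the third batch has probability bounded away from zero of satisfying $\tau\in N$ and $a^{(k)}\in W_k$ for all $k\in I$. With probability tending to one, some agent does. At its zeros in $Z_I$ we have $K_{aa}\le\kappa_2(a)\le\delta$. By~\eqref{eq:W}, the limit superior of the total failure probability is $O(\eta)$, and $\eta$ is arbitrary.
\end{proof}

We can now prove the main result. Define
\[
J_\infty(t)=\sup_{\tau\in\Theta}\mu_\infty(\tau,\Lambda_t).
\]
By Lemma~\ref{le:eq}(i) and (ii), the sets $\Lambda_t$ decrease with $t$. So $J_\infty$ is nonincreasing and has at most countably many discontinuities.

\begin{theorem}\label{th:inf}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For all $t,\delta>0$, with probability tending to one,
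\[
J_\infty(t+)-\delta\le\psi_\infty(e^{tn})\le J_\infty(t)+\delta .
\]
In particular, $\psi_\infty(e^{tn})\to J_\infty(t)$ in probability at every continuity point of $J_\infty$. The same holds under the stronger constraint $\|Q\|\le e^{tn}$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:con} gives controllers that satisfy the stronger constraint and have cost at most $\sup_\tau\mu_\infty(\tau,\Lambda^\eta)+o(1)$. Let $\eta\downarrow0$ and take nearly maximizing types. Along a subsequence they converge to some $\tau$, and the set $I$ of indices of their zeros in $\Lambda^\eta$ is constant. By continuity of $g_t$, the zeros of $\tau$ in $Z_I$ lie in $\Lambda_t$. The suprema therefore tend to $\mu_\infty(\tau,Z_I)\le J_\infty(t)$. This proves the upper bound.

For the lower bound, let $t<t'<t''$ and $\tau^*\in\Theta$. Let $I$ be the set of indices of the zeros of $\tau^*$ in $\Lambda_{t''}$. Choose an open product neighborhood $N$ of $\tau^*$ on which
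\[
\mu_\infty(\tau,Z_I)\ge\mu_\infty(\tau^*,\Lambda_{t''})-\delta/4 .
\]
By Lemma~\ref{le:eq}(ii), $(\sigma-\nu_{t'})(N_k)>0$ for $k\in I$. Take the agent given by Lemma~\ref{le:clu}, with a small enough tolerance, and apply Lemma~\ref{le:rig} with $\Lambda=Z_I$. With probability tending to one, every $Q$ satisfying~\eqref{eq:R} has
\[
\|\Psi\|\ge\mu_\infty(\tau^*,\Lambda_{t''})-\delta/2 .
\]
It remains to choose $t''$ and $\tau^*$ with $\mu_\infty(\tau^*,\Lambda_{t''})\ge J_\infty(t+)-\delta/2$.
\end{proof}

\subsection{(Scaled) $\Ht$ Case}
The $\Ht$ cost is an average over the agents, so it also sees the intermediate values of $\theta_t$.

\begin{theorem}\label{th:two}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and $t>0$. Almost surely, all limit points of $\psi_2(e^{tn})^2$ lie between
\begin{equation}\label{eq:two}
\E\,\mu_2(\tau,\{\theta_t=0\})^2\quad\text{and}\quad\E\,\mu_2(\tau,\Lambda_t)^2 .
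\end{equation}

(a) If no $Z_k$ is real, these two numbers are equal.

(b) If each agent has a single actuation zero $a$, which is then real, $\psi_2(e^{tn})^2$ converges almost surely to
\[
J_2(t)=\E\big[(1-\theta_t(a))\mu_2(\tau,Z)^2+\theta_t(a)\mu_2(\tau,\emptyset)^2\big].
\]
The same statements hold under the constraint $\|Q\|\le e^{tn}$.
\end{theorem}
\begin{proof}
The upper bound in~\eqref{eq:two} follows from Lemma~\ref{le:con}, the law of large numbers, and dominated convergence as $\eta\downarrow0$. For the lower bound, apply Lemma~\ref{le:rig} to every agent with $\Lambda=\{\theta_t=0\}$. The error terms vanish in mean square over the agents, since $\frac1n\sum_{a\in\cZ_n\cap\Lambda}K_{aa}\to0$ by Lemma~\ref{le:lev}. Part (a) follows from Lemma~\ref{le:eq}(i) and (iii).

For (b), let $a_j$ be the zero of agent $j$ and $h_j=P_{\Ht}(H_j\bar C_j)$. By~\eqref{eq:att} with $B_j$ replaced by $1$, $\|h_j\|\le c$. Let $y_j\in\mathbb C^n$ have the entry $(1-a_j^2)^{1/2}h_j(a_j)$ in position $j$ and zeros elsewhere. Then
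\[
\|y_j\|^2=\mu_2(\tau_j,Z)^2-\mu_2(\tau_j,\emptyset)^2 .
\]
Given $s_j$, condition~\eqref{eq:int} says only that $Y_{ij}(a_i)=s_j(a_i)$. Hence
\begin{equation}\label{eq:exact}
\min_Y\|(H-YC)_{\cdot j}\|_2^2=\mu_2(\tau_j,\emptyset)^2+\|y_j-Es_j\|^2 .
\end{equation}
At the minimum, $Y_{ij}-\delta_{ij}h_j$ is a multiple of $1/(1-a_i\lambda)$, of norm at most $c\|y_j-Es_j\|$.

Let $K'$ be the matrix $K$ for $\epsilon=e^{-2t'n}$. Given the zeros, the $\|y_j\|^2$ are independent and bounded. By Hoeffding's inequality we may replace them by their conditional means in the average below. Lemma~\ref{le:lev} then gives, almost surely,
\[
\frac1n\sum_j\big[\mu_2(\tau_j,\emptyset)^2+y_j^*(I-K')y_j\big]\to J_2(t').
\]
If $t'>t$, then~\eqref{eq:s} and~\eqref{eq:R} give $e^{-2t'n}\|s_j\|_2^2\to0$ uniformly. So~\eqref{eq:col}, \eqref{eq:ridge} and~\eqref{eq:exact} yield $\liminf\psi_2^2\ge J_2(t')$.

If $0<t'<t$, take $s_j$ to be the minimizer in~\eqref{eq:ridge} for $y_j$. Then $\|y_j-Es_j\|\le\gamma$ and $\|s_j\|_2\le\gamma e^{t'n}$. Also $s_j$ lies in the range of $E^*$, which is $\cK_{B_{\cZ_n}}$. On the circle, the reproducing kernel of this space has squared norm $|B_{\cZ_n}'|\le cn$, so $\|s_j\|\le c\sqrt n\,e^{t'n}$. Lemma~\ref{le:red}(ii) gives controllers with $e^{-tn}\|Q\|\to0$, whence $\limsup\psi_2^2\le J_2(t')$. Finally, $J_2$ is continuous by Lemma~\ref{le:eq}(iv).
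\end{proof}

\begin{remark}
For $t>t_c$ all the random actuation zeros are erased. The limits of $\psi_\infty$ and $\psi_2^2$ are then $\max_\tau\mu_\infty(\tau,\emptyset)$ and $\E\mu_2(\tau,\emptyset)^2$. These are also the limits with no constraint on $Q$, since~\eqref{eq:delta} always gives $\|\Psi_{jj}\|_p\ge\mu_p(\tau_j,\emptyset)-\gamma/n$. No gain removes the zeros of the $V_i$, or zeros common to all the $U_i$.
\end{remark}

\section{2-block problems}
The gain can be penalized instead of constrained. Consider
\begin{equation}\label{eq:block}
\inf_Q\left\|\begin{bmatrix}\Psi\\ e^{-tn}Q\end{bmatrix}\right\|,\qquad
\inf_Q\frac1{\sqrt n}\left\|\begin{bmatrix}\Psi\\ e^{-tn}Q\end{bmatrix}\right\|_2,
\end{equation}
where $Q$ ranges over all stable matrices.

\begin{theorem}\label{th:block}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and $t>0$. The bounds and limits in Theorems~\ref{th:inf} and~\ref{th:two} remain true when $\psi_\infty(e^{tn})$ and $\psi_2(e^{tn})$ are replaced by the two values in~\eqref{eq:block}.
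\end{theorem}
\begin{proof}
Comparison with $Q=0$, column by column in the $\Ht$ case, lets us assume~\eqref{eq:R}. The lower bounds used nothing else about $Q$. Every controller constructed for the upper bounds has $e^{-tn}\|Q\|\to0$.
\end{proof}

\section{Case Study}
We work out an example in closed form. Each agent measures an output disturbance and acts through an all-pass system,
\[
z_i=w_i-\beta_{a_i}u_i,\qquad a_i\in[-\rho,\rho].
\]
Here $H_i=V_i=1$ and $u=Qw$, so $\|Q\|$ is the actual control effort. The selfish costs are $\mu_{\infty,i}=1$ and $\mu_{2,i}^2=1-a_i^2$, and both vanish if the zero is erased. Let the $a_i$ be independent with a common density bounded above and away from zero. Theorems~\ref{th:inf} and~\ref{th:two} give
\begin{align*}
\psi_\infty(e^{tn})&\to\begin{cases}1,&0<t<t_c,\\0,&t>t_c,\end{cases}\\
\psi_2(e^{tn})^2&\to\int(1-a^2)(1-\theta_t(a))\,d\sigma(a).
\end{align*}
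Since $\nu_t\ne0$, selfish control is strictly suboptimal in $\Ht$ for every $t>0$. The condition $\log\Gamma=o(n)$ obtained from Theorem~\ref{th:sub} is therefore sharp.

For uniformly distributed zeros, $g^\sigma$ is even and concave on $[-\rho,\rho]$. Hence $t_c=g^\sigma(0)=1+\log(1/\rho)$, which is the critical gain $(e/\rho)^n$ quoted in the introduction.

The whole $\Ht$ tradeoff is explicit for the density $1/(L(1-a^2))$, where $L=\log\frac{1+\rho}{1-\rho}$. For $0<x\le\rho$, put $\xi(x)=1/x-x$ and define $\varphi_x\in[0,\pi/2)$ by $\cos\varphi_x=\xi(\rho)/\xi(x)$. Let $x(\varphi)$ be the inverse function, and let
\[
R(x)=\int_x^1\frac{da}{\sqrt{(a^2-x^2)(1-x^2a^2)}} .
\]
The classical equilibrium measure $\chi_x$ of the slit $[-x,x]$ has density $[\pi R(x)]^{-1}[(x^2-a^2)(1-x^2a^2)]^{-1/2}$. Its Green potential equals $1$ on the slit and is smaller elsewhere. For $0<\varphi<\pi/2$, set
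\[
t(\varphi)=\frac2L\int_0^\varphi x(\varphi')R(x(\varphi'))\,d\varphi'
\]
and $\nu=\int_0^\varphi\chi_{x(\varphi')}\,dt(\varphi')$. The identity $(x^2-a^2)(1-x^2a^2)=x^2a^2(\xi(|a|)^2-\xi(x)^2)$ gives
\begin{align*}
\frac{d\nu}{d\sigma}(a)&=\frac2\pi\int_0^{\min(\varphi,\varphi_{|a|})}\frac{\cos\varphi'\,d\varphi'}{\sqrt{\sin^2\varphi_{|a|}-\sin^2\varphi'}}\\
&=\frac2\pi\arcsin\min\Big\{1,\frac{\sin\varphi}{\sin\varphi_{|a|}}\Big\}.
\end{align*}
So $\nu\le\sigma$, and $\sigma-\nu$ is carried by $[-x(\varphi),x(\varphi)]$. Also $g^\nu\le t(\varphi)$, with equality exactly on that interval. These are the optimality conditions of the convex problem~\eqref{eq:energy}. Thus at $t=t(\varphi)$ the last display is $\theta_t$, and $\Lambda_t=[-x(\varphi),x(\varphi)]$. In this example the zeros nearest the unit circle are erased first, and the pure delay $a=0$ last.

\section{Concluding Remarks}
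For scalar agents with boundedly many unstable zeros away from the unit circle, the social optimality of selfish control does not depend on diagonal dominance, once the selfish controllers are admissible and outliers are set aside. Cooperation can remove nonidentical actuation zeros, but doing so for a positive fraction of the agents takes exponential gain. For the random populations of Assumption~\ref{as:2}, one convex energy problem tells which zeros are removed at each exponent and determines the limiting $\Hi$ cost away from its jumps. When an agent has a real random zero together with other random zeros, we have proved only the bounds~\eqref{eq:two} for the $\Ht$ cost. That case, multivariable agents, and zeros approaching the unit circle are left open.

\begin{thebibliography}{99}
\bibitem{HCM} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Social optima in mean field LQG control: Centralized and decentralized strategies,'' \emph{IEEE Trans. Autom. Control}, vol.~57, pp.~1736--1751, 2012.
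\bibitem{VE} P. G. Voulgaris and N. Elia, ``When selfish is socially optimal,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~2359--2372, 2022.
\bibitem{KWVEH} V. Khatana, D. Wang, P. Voulgaris, N. Elia, and N. Hovakimyan, ``Networked control and mean field problems under diagonal dominance: Decentralized and social optimality,'' arXiv:2510.01067, 2025.
\bibitem{PZB} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, pp.~40--52, 2014.
\bibitem{Ol} A. Olshevsky, ``Eigenvalue clustering, control energy, and logarithmic capacity,'' arXiv:1511.00205, 2015.
\bibitem{Ra} E. A. Rakhmanov, ``Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable,'' \emph{Sb. Math.}, vol.~187, 1996.
\bibitem{DS} P. D. Dragnev and E. B. Saff, ``Constrained energy problems with applications to orthogonal polynomials of a discrete variable,'' \emph{J. Anal. Math.}, vol.~72, 1997.
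\bibitem{Ku} A. B. J. Kuijlaars, ``Which eigenvalues are found by the Lanczos method?'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~22, 2000.
\bibitem{BG} B. Beckermann and A. Gryson, ``Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method,'' \emph{Constr. Approx.}, vol.~32, 2010.
\bibitem{Jo} K. Johansson, ``Shape fluctuations and random matrices,'' \emph{Comm. Math. Phys.}, vol.~209, 2000.
\bibitem{Sa} D. Sarason, ``Generalized interpolation in $H^\infty$,'' \emph{Trans. Amer. Math. Soc.}, vol.~127, 1967.
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.
\bibitem{Ch} E. M. Chirka, \emph{Complex Analytic Sets}. Kluwer, 1989.
\end{thebibliography}

\end{document}
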